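# Community Budgets in the Two-hop Collaborate Game: The Approximation Threshold Is log² n

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-hop Collaborate Game model of Guo and Wu, a company invites users one at a time, and each user who accepts recruits participants within $k$ hops. Revenue Maximization under the Community Budget (RMCB) limits the number of invitations in every community. Adaptive greedy is a 2-approximation for $k\le1$, but adaptive submodularity fails at $k=2$. We determine the approximability of two-hop RMCB. We give a randomized polynomial-time $O(\log^2 n)$-approximation to the optimal adaptive policy on every network with $n$ users, whereas greedy can lose a factor $\Omega(n^{1/3})$. We then prove that, for every $\varepsilon>0$, no polynomial-time policy achieves the ratio $(\log n)^{2-\varepsilon}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The hardness holds on forests in which every user accepts and all communities have equal size and budget one.

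**Index Terms:** Collaborate Game model, revenue maximization, adaptive strategy, partition matroid, non-submodularity, hardness of approximation.

## 1 Introduction

Viral marketing spreads a product through an online social network from a few selected users [1], [2]. An adaptive campaign observes the effect of each selection before making the next. When the objective is adaptive submodular, greedy selection comes within a constant factor of the best such campaign [3].

Guo and Wu [4] introduced the Collaborate Game model, in which an activity reaches at most $k$ hops from its initiator. In [5] they added community budgets, which spread the invitations over the network, and called the resulting problem RMCB. They showed that greedy obtains half of the optimum if $k\le1$ or all edges are certain. For a single size budget they also gave a ratio $1-e^{-1/\delta}$ for general $k$, under a hypothesis on the marginal gains and with $\delta$ possibly of order $n$. They left RMCB without a guarantee outside the submodular cases.

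The difficulty appears at two hops. An invitation then reveals which of the initiator's friends would themselves be good initiators. It can be valuable for this information alone, and such invitations can form long chains that compete for the same budgets.

We settle this case. Ratios are written as factors of at least one, and our contributions are as follows.

1. We give a polynomial-time $O(\log^2 n)$-approximation for two-hop RMCB with arbitrary probabilities, revenues and budgets (Theorem 1).
2. We prove that the exponent 2 is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 2). In particular, no constant ratio survives the step from one hop to two.

**Organization:** Section 2 reviews related work and Section 3 states the problem. Section 4 presents the algorithm, Section 5 proves both theorems, and Section 6 concludes.

## 2 Related Work

The closest work is [4], [5]. The factor 2 in [5] comes from the matroid analysis of Golovin and Krause [6]. For independent stochastic items, Asadpour and Nazerzadeh [7] obtain a $1-1/e$ fraction of the optimum under a matroid. Adaptive influence maximization has been studied with myopic [8], general [9] and full-adoption feedback [10]. In adaptive seeding [11], [12], a first stage gives access to random neighbours and a second stage selects among them. In RMCB the number of stages is unbounded, and any user may also be invited directly. We know of no earlier nontrivial ratio for RMCB outside the submodular cases.

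We borrow several tools. Bounding an adaptive policy by a program over its marginal probabilities is standard [13]. Our rounding follows the sample-and-discard method for sparse packing programs [14] and uses pipage rounding [15]. The hardness proof starts from the verifier of Samorodnitsky and Trevisan [16], and uses accepting views [17] and randomized products [18]. A $\log^{2-\varepsilon}$ lower bound is also known for Group Steiner Tree [19], through a different construction.

## 3 Problem and Preliminaries

### 3.1 Model Recapitulation

**Definition 1 (two-hop Collaborate Game [4]).** The network is an undirected graph on a set $V$ of $n$ users. Each pair $\{u,v\}$ is *live* with probability $p_{uv}$, where $p_{uv}=0$ for non-edges and for $u=v$. User $u$ accepts an invitation with probability $\theta_u$ and then becomes an *initiator*. All these events are independent, and no user is invited twice. A user at live distance $i\le2$ from the set of initiators is a *participant* and pays $R_i$, where $R_0\ge R_1\ge R_2>0$.

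Initiators and their live neighbours are called *exposed*. The company observes the answers to its invitations and every edge with an exposed endpoint. An invitation to an unexposed user is called *blind*.

### 3.2 Problem Definition

**Problem 1 (RMCB [5]).** Given a partition of $V$ into communities $C_i$ with integer budgets $0\le b_i\le|C_i|$, find a policy $\pi$ that always sends at most $b_i$ invitations to $C_i$ and maximizes the expected revenue $f_{avg}(\pi)$.

We write OPT for the optimum. A size budget is the case of one community.

**Example 1.** Let all $\theta_u$ and $R_i$ equal 1. Join a user $s$ by certain edges to $u_1,\dots,u_j$. Join each $u_i$ with probability $1/j$ to a private hub that has $j^2$ certain leaves. Give budget one to $\{s\}$, budget one to $\{u_1,\dots,u_j\}$, and budget zero to the rest. Greedy invites some $u_i$ first and earns $O(j)$. Inviting $s$ first reveals all the hub edges and earns $\Omega(j^2)$. So the greedy algorithm RMCBSolver of [5] can lose a factor $\Omega(n^{1/3})$.

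### 3.3 Two Simplifications

**Lemma 1.** *The game is equivalent to the following one. Each user $v$ has an independent random set $X_v$, which contains each $w$ independently with probability $p_{vw}$. When $u$ accepts, $u$ and all of $X_u$ become exposed. The set $X_v$ is revealed when $v$ becomes exposed. The participants are the exposed users and the members of their sets.*

*Proof.* Expose users one at a time, an initiator before the neighbours she exposes. When $v$ is exposed, let $X_v$ consist of her unexposed live neighbours, together with a fresh sample containing each exposed $w$ with probability $p_{vw}$. Edges between unexposed users are unobserved, so $X_v$ has the stated law whatever the past.

The set $X_v$ differs from the live neighbourhood of $v$ only on users exposed earlier. Hence both games have the same exposed users and participants. The observed edges can be read from the revealed sets, and the sets can be generated from the observed edges and private coins. ∎

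We next replace revenue by a deterministic function. Each user $y$ gives rise to two *targets* $z$:

- The first has weight $a_z=R_1-R_2$ and coefficients $\omega_{vz}=\mathbf 1[v=y]$.
- The second has weight $a_z=R_2$ and coefficients $\omega_{vz}=\mathbf 1[v=y]+p_{vy}$.

For $h\in[0,1]^V$, identifying sets with their indicator vectors, put
$$\kappa_z(h)=\min\Big\{1,\sum_v h_v\omega_{vz}\Big\},\qquad F(h)=\sum_z a_z\kappa_z(h).$$
The weights sum to $nR_1$. Let $A$ be the final set of initiators and $O$ the final set of exposed users. Let $N\subseteq O$ consist of those first exposed by someone else's acceptance.

**Lemma 2.** *Every policy satisfies $\frac12\mathbb EF(O)\le f_{avg}\le R_0\mathbb E|A|+2\mathbb EF(N)$.*

*Proof.* Let $S$ be $O$ or $N$, and let $\bar S=\bigcup_{v\in S}(X_v\cup\{v\})$. Fix the second target $z$ of a user $y$, and list $S$ in order of exposure. Each listed $v$ puts $y$ into $\bar S$ with conditional probability $\omega_{vz}$. Let $W$ be the sum of these probabilities.

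The expected number of hits while the running sum is at most 1 is at most $\mathbb E\min\{1,W\}$, and so is $\Pr[W>1]$. Thus $\Pr[y\in\bar S]\le2\mathbb E\kappa_z(S)$. Conversely, the sum up to and including the first hit has expectation $\Pr[y\in\bar S]$. Thus $\mathbb E\kappa_z(S)\le2\Pr[y\in\bar S]$.

The revenue is at least $(R_1-R_2)|O|+R_2|\bar O|$ and at most $R_0|A|+(R_1-R_2)|N|+R_2|\bar N|$. Both inequalities follow. ∎

## 4 Algorithm

Set
$$t=\lceil10\log_2n\rceil,\qquad L=100t,\qquad \Lambda=20L,\qquad \sigma=1/(\Lambda L).$$
If observing $X_v$ improves the chance of exposing a neighbour by a factor of at most $\Lambda$, a blind invitation to $v$ is an adequate substitute. Larger improvements turn out to be rare, and we describe them by local rules.

### 4.1 Rules and Plans

A *rule* for $v$ is a randomized map from $X_v$ to a vector $h\in[0,1]^V$. The vector is supported on $X_v$, and its sum $|h|$ is an integer at most $t$. The *statistics* of the rule are
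$$q=\Pr[h\ne0],\quad \mu=\mathbb E\big[4^{|h|}\mathbf 1[h\neq0]\big],\quad \phi_w=\theta_v\mathbb Eh_w,\quad \gamma_z=\theta_v\mathbb E\kappa_z(h).$$

The *output* of the rule is a set $T$ obtained from $h$ by randomized pipage rounding [15]. This gives $|T|=|h|$ and $\Pr[w\in T\mid h]=h_w$, and every submodular function has at least the expectation it has under independent rounding. In particular,
$$\mathbb E[\kappa_z(T)\mid h]\ge1-\prod_w(1-h_w\omega_{wz})\ge\tfrac12\kappa_z(h).\tag{1}$$

A *plan* consists of numbers $x_r\in[0,1]$ and $s^r_v\ge0$ and a rule $(r,v)$ for $v$, for all $r,v\in V$. Rule $(r,v)$ never puts weight on $r$, and it always returns zero if inviting both $r$ and $v$ would violate a budget. Put $\bar x_r=x_r\theta_r$, and define the flow $o^r$ by
$$o^r_w=s^r_w+\sum_vo^r_v\phi^r_{vw}.$$
For $c\in\{1,2\}$, the plan is *$c$-feasible* if, for all indices,
$$\sum_{r\in C_i}x_r\le b_i,\qquad s^r_v\le\Lambda\bar x_rp_{rv},\qquad \mu^r_v\le c/L,\tag{2}$$
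$$o^r_v\le c\,\bar x_r,\qquad \sum_{v\in C_i}o^r_vq^r_v\le c\,b_i\bar x_r,\tag{3}$$
$$\sum_ro^r_v\le c,\qquad \sum_r\sum_{v\in C_i}o^r_vq^r_v\le c\,b_i.\tag{4}$$
Its value is
$$\mathrm{Val}=\sum_za_z\min\Big\{1,\sum_r\min\{\bar x_r,\Gamma^r_z\}\Big\},\qquad \Gamma^r_z=\sum_v\big(s^r_v\omega_{vz}+o^r_v\gamma^r_{vz}\big).$$

By (2), both $q^r_v$ and $\sum_w\phi^r_{vw}$ are at most $1/(2L)$, so the flow is well defined. Also
$$\|s^r\|_1\le\Lambda n\bar x_r,\qquad R_0\sum_r\bar x_r\le\mathrm{OPT}.\tag{5}$$
The second inequality holds because the company can invite the $b_i$ users of largest $\theta$ in each $C_i$.

### 4.2 Chains

To *examine* $v$ with label $r$ is to apply rule $(r,v)$ to $X_v$. A *chain* with label $r$ starts at a user $v$ in one of two ways:

- A *rooted* chain examines the already exposed $v$, and invites her if the output is nonempty.
- A *blind* chain invites $v$, and examines her if she accepts.

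In both cases the chain stops unless $v$ accepts and her output $T$ is nonempty. Otherwise it repeats the following steps.

1. *Collect* $T$.
2. Mark as *handed over* each $w\in T$ in whose community this chain has already sent an invitation.
3. Examine the other members of $T$ that this chain has not yet examined.
4. If exactly one of them has a nonempty output, invite her. If she accepts, continue with her output as $T$. In every other case, stop.

A chain thus invites at most one user per community.

A *family* is a simulated process. It consists of a rooted chain and, recursively, a new blind chain with the same label at every handover. Each of its chains uses its own independent samples of all sets and acceptances. Its *size* is one plus the total size of the collected sets.

**Algorithm 1 (ChainSolver).**

1. With probability $1/2$, invite the $b_i$ users of largest $\theta$ in each $C_i$ and stop.
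2. Compute a 2-feasible plan by Lemma 4.
3. For each user $r$, with probability $x_r/L$, make $r$ a *root* and invite her. If she accepts, then for each $v\in X_r$, with probability $s^r_v/(\Lambda\bar x_rp_{rv})$, run a rooted chain with label $r$ from $v$.
4. For each $(r,v,j)$ with $1\le j\le t$, with probability $\sigma s^r_v$, simulate a family with label $r$ from $v$. If it has size at most $t$ and at least $j$ handovers, run a real blind chain with label $r$ from the user of the $j$-th handover.

All coins are independent. A root *touches* herself, and a chain touches its start and all users it collects. A root or chain is abandoned as soon as it would touch a user already touched by another root or chain, or would invite into a full community. The policy is therefore always feasible.

## 5 Theoretical Analysis

### 5.1 Approximation Ratio

Let $A^*$ and $N^*$ be the sets $A$ and $N$ of an optimal policy. Terms $o(\mathrm{OPT})$ are uniform over instances as $n\to\infty$.

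**Lemma 3.** *Some 1-feasible plan has $\mathrm{Val}\ge\mathbb EF(N^*)-o(\mathrm{OPT})$.*

*Proof.* Let $x_r$ be the probability that the optimal policy invites $r$. The *parent* of a user in $N^*$ is the initiator who exposed her. Children of a blindly invited user have generation 1, and any other child has her parent's generation plus one. We assign roots by induction on the generation. A child of a blindly invited $u$ is a *start* with root $u$.

Condition on the event $\mathcal E$ that $u$ has a given generation and a given root $r$. This event is decided before $X_u$ is revealed. Let $I$ be the event that $u$ is invited afterwards, and let $\hat q=\Pr[I]$. Let $D$ be the set of users that her acceptance would newly expose, with $D=\emptyset$ outside $I$. Define
$$B=\{w:\Pr[w\in D]>\Lambda\hat q\,p_{uw}\},\qquad T=D\cap B.$$
If $u$ accepts, the members of $T$ inherit the root $r$, and the members of $D\setminus B$ are starts with root $u$.

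We claim that $\mathbb E[4^{|T|}\mathbf 1[T\ne\emptyset]]\le1/L$. Let $Y=|X_u\cap B|\ge|T|$ and $m=\mathbb EY$. If $m\le4/\Lambda$, the expectation is at most
$$\mathbb E4^Y-\Pr[Y=0]\le e^{3m}-1+m\le5m\le1/L.$$
Otherwise $B\neq\emptyset$ and $\mathbb E[Y\mid I]\ge\Lambda m$. Jensen's inequality gives $\hat q\Lambda^{\Lambda m}\le\mathbb E\Lambda^Y\le e^{\Lambda m}$. By Cauchy–Schwarz, the expectation is at most
$$(\hat q\,\mathbb E16^Y)^{1/2}\le(e/\Lambda)^{\Lambda m/2}e^{15m/2}\le(3/\Lambda)^{\Lambda m/2}\le1/L.$$

If $|T|>t$, discard the members of $T$ and their descendants, and reset $T=\emptyset$. By the claim, some user is discarded with probability at most $4^{-t}\mathbb E|N^*|$. Since $F\le nR_1$ and $R_1\mathbb E|N^*|\le\mathrm{OPT}$, this costs $o(\mathrm{OPT})$.

Let rule $(r,u)$ be the conditional law of $T$, given $X_u$ and given that $u$ has root $r$. Let $s^r_w$ be the probability that $w$ is a start with root $r$. Then $o^r_w$ is the probability that $w$ has root $r$.

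The bound on $s^r_w$ in (2) follows from the definition of $B$, and for blind invitations from the freshness of $X_r$. A user has at most one root, and she can have root $r$ only if $r$ is already an initiator. A nonempty $T$ entails an invitation by the optimal policy. These facts give (3), (4) and the restrictions on the rules.

Finally, let $N^r$ be the set of users with root $r$. It is the union of the starts with root $r$ and the inherited sets $T$. Subadditivity gives $\mathbb E\kappa_z(N^r)\le\min\{\bar x_r,\Gamma^r_z\}$, and $\kappa_z(\bigcup_rN^r)\le\min\{1,\sum_r\kappa_z(N^r)\}$. ∎

**Lemma 4.** *In randomized polynomial time we can compute, with probability $1-o(1)$, a 2-feasible plan with $\mathrm{Val}\ge\mathbb EF(N^*)-o(\mathrm{OPT})$ whose rules run in polynomial time.*

*Proof.* Fix $(r,v)$. Let $\mathcal K(X)$ be the set of statistics attainable by a permitted random choice of $h$ when $X_v=X$, where the coordinates $\gamma_z$ may be lowered to any nonnegative values. This is the convex hull of at most $t+1$ explicit polytopes, one for each value of $|h|$. So it has a linear description of polynomial size. Its coordinates are at most $4^t=n^{O(1)}$.

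The statistics of rules form the Minkowski expectation $\mathcal K=\mathbb E\mathcal K(X_v)$. Let $\hat{\mathcal K}$ be the Minkowski average over $S$ independent samples. Its support function is an average of independent bounded variables. Apply Hoeffding's inequality on a net of $(n/\eta)^{O(n)}$ directions. For $S=\mathrm{poly}(n/\eta)$, the sets $\hat{\mathcal K}$ and $\mathcal K$ are within Hausdorff distance $\eta$ in the maximum norm, with probability at least $1-\eta$.

Maximize Val subject to the flow equations and 1-feasibility, allowing as statistics any nonnegative vector $\xi^r_v$ within $\eta$ of $\hat{\mathcal K}$. This is a linear program in $x$, $s$, $o$ and the products $o^r_v\xi^r_v$. With high probability the plan of Lemma 3 is feasible for it, and each chosen $\xi^r_v$ is within $2\eta$ of $\mathcal K$. Where $o^r_v=0$, take $\xi^r_v=0$.

To execute a rule, insert the real $X_v$ at a uniformly random position among $S-1$ fresh samples. By linear programming, choose decisions for all $S$ sets so that their average statistics are nearest to $\xi^r_v$. Play the decision at the real position. That position is independent of the list, so the statistics of this rule equal the expected average. They are within $n^{O(1)}\eta$ of $\xi^r_v$, except that $\gamma$ may be larger.

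The rows of $\phi^r$ sum to less than $1/2$. By (5), the flow $o^r$ therefore changes by at most $n^{O(1)}\eta\bar x_r$, and the value drops by at most $n^{O(1)}\eta\,\mathrm{OPT}$. Zero budgets are respected exactly by the restrictions on rules. A small enough $\eta=n^{-O(1)}$ proves the lemma. ∎

Fix a 2-feasible plan. In the *ideal run* of Steps 3 and 4, nothing is abandoned, and every root and chain has its own independent copy of all sets and acceptances.

The *claim* of a chain on a target $z$ is the largest value of $\kappa_z$ on a set it collects or, if it is rooted, on its start. We set the claim to zero if the chain collects more than $t$ users in total.

**Lemma 5.** *In the ideal run, the chains with label $r$ satisfy the following in expectation.*

*(a) At most $2\sigma o^r_w$ of them touch $w$.*

*(b) They send at most $\sigma(2t+1)\sum_{v\in C_i}o^r_vq^r_v$ invitations to $C_i$.*

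*(c) Their total claim on $z$ is at least $\sigma(\Gamma^r_z/8-\delta_r)$, where $\delta_r=O(t2^{-t})\|s^r\|_1$.*

*For the rooted chains alone, (a) and (b) hold without the factors $2$ and $2t+1$.*

*Proof.* Drop the superscript $r$. Consider a system that starts an expected number $s_v$ of families at each $v$. Each family embeds in a *free* branching process, in which every member of every collected set is examined with fresh samples and invited if her output is nonempty. In the free process, $w$ occurs $o_w$ times in expectation.

Every offspring number $Y$ satisfies $\mathbb E4^Y\le1+2/L$. If the process has size greater than $j$, its first $j$ offspring numbers sum to at least $j$. Hence
$$\Pr[\text{size}>j]\le2^{-j},\qquad \mathbb E\big[\text{size}\cdot\mathbf 1[\text{size}>t]\big]\le(t+2)2^{-t}.\tag{6}$$

The law of a chain depends only on its label, start and kind. The algorithm starts rooted chains at exactly $\sigma$ times the rate of our system, and blind chains at no more than $\sigma$ times that rate. By (6), the missing blind chains and the zeroed claims cost only $\sigma\cdot O(t2^{-t})\|s\|_1$. It therefore suffices to analyze the system.

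Part (a) follows from the embedding, since a handed-over user is touched by two chains.

After a chain collects $T$, it continues with probability at most $|T|/L\le1/2$. So the expected number of later sets is at most
$$2|T|/L\le1.\tag{7}$$
The expected number of invitations to $C_i$ with a nonempty output is at most $\sum_{v\in C_i}o_vq_v$. Every handover in $C_i$ follows such an invitation by the same chain. From that invitation on, the chain collects at most $2t$ users in expectation. This proves (b).

For (c), call an examination *effective* if it is the start of a chain, or if all other users examined in the same step return $\emptyset$. The start of a blind chain counts whether or not she accepts. Effectiveness is independent of the examined user's own samples. An effective examination yields a collected set exactly when its output is nonempty and the user accepts. Let $e_w$ be the expected number of effective examinations of $w$.

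Consider the first set $T\ni w$ that a given chain collects. Then $w$ is either handed over or examined for the first time in this chain. This produces an effective examination with probability at least $1-|T|/L$. By (7), the chain collects $w$ at most $2|T|/L$ more times in expectation.

Give every collected set $T'\ni w$ the weight $1-3|T'|/L$. The expected total weight in the chain is then at most the expected number of effective examinations of $w$ that it produces. Writing $T_v$ for the output of the rule for $v$, we get
$$e_w\ge s_w+\sum_ve_v\theta_v\,\mathbb E\big[\mathbf 1[w\in T_v](1-3|T_v|/L)\big].$$

Iterate this inequality. It shows that $e_w$ is at least the expected number of occurrences of $w$ in the free process, each weighted by $\prod(1-3|T|/L)$ over the sets on its line of descent. This weight is at least $1/2$ when the process has size at most $t$. By (6),
$$\sum_w\max\{0,o_w-2e_w\}\le(t+2)2^{-t}\|s\|_1.$$
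With (1), the expected sum of $\kappa_z$ over all rooted starts and collected sets is at least $\Gamma_z/4-O(t2^{-t})\|s\|_1$.

It remains to pass from sums to maxima. Regard a rooted start as a singleton set. For any $y>0$, the first set of a chain with $\kappa_z>y$ is followed by at most one further set in expectation, by (7). Integrating over $y$ shows that the expected maximum is at least half of the expected sum. ∎

**Lemma 6.** *Steps 3 and 4 earn at least $\frac{\sigma}{64}(\mathrm{Val}-o(\mathrm{OPT}))$ in expectation.*

*Proof.* Couple the real and ideal runs by giving each user the samples of the root or chain that first touches her in the real run. These samples are not consulted before she is touched, so the real run has the correct law. Every real root or chain follows its ideal counterpart until it is abandoned.

Call an ideal chain *clean* if two conditions hold:

- No other root or chain touches a user that it or its root touches.
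- The ideal run respects the budget of every community in which it or its root invites.

A clean chain is executed in full.

Condition on the whole trajectory of one chain that collects at most $t$ users, and on its root's acceptance if it is rooted. The other chains of the same root remain independent of it, with their rates multiplied by $L/\bar x_r$. All remaining roots and chains are unaffected.

By (2)–(4) and Lemma 5, the expected number of other touches of a given user is at most
$$\frac1L+\frac2\Lambda+4\sigma\le\frac2L.$$
The expected number of other invitations to $C_i$ is at most
$$b_i\Big(\frac1L+\frac2\Lambda+2\sigma(2t+1)\Big)\le\frac{2b_i}L.$$
The chain and its root send at most $\min\{2,b_i\}$ invitations to $C_i$, by the restrictions on rules. An overflow thus needs at least $b_i/2$ other invitations, which has probability at most $4/L$. At most $t+2$ users and $t+2$ communities are involved. So the chain is clean with probability at least $1-6(t+2)/L\ge0.9$.

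Fix $z$. Choose $0\le c_r\le\min\{\bar x_r,\Gamma^r_z\}$ with $\sum_rc_r=\min\{1,\sum_r\min\{\bar x_r,\Gamma^r_z\}\}$. By Lemma 5(c), we may scale down the claims with label $r$ so that their expected total is $\sigma\max\{0,c_r/8-\delta_r\}$. Under the same conditioning, the other claims have expected total at most $1/\Lambda+\sigma\le1/L$.

Call a chain *good* if it is clean and the other claims total at most 1. Its conditional probability of being good exceeds $1/2$. The claims of good chains total at most 2. They also total at most $\sum_{v\in O}\omega_{vz}$, because they are made on disjoint sets of exposed users. Therefore
$$\mathbb E\kappa_z(O)\ge\frac\sigma4\sum_r(c_r/8-\delta_r).$$
By (5), $nR_1\sum_r\delta_r=o(\mathrm{OPT})$. Multiply by $a_z$, sum over $z$ and apply Lemma 2. ∎

**Theorem 1.** *Algorithm 1 is a randomized polynomial-time $O(\log^2n)$-approximation for two-hop RMCB.*

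*Proof.* The invitations of Step 1 earn at least $R_0\mathbb E|A^*|$. By Lemmas 4 and 6, the other branch earns $\Omega(L^{-2})(\mathbb EF(N^*)-o(\mathrm{OPT}))$. Lemma 2 gives $\mathrm{OPT}\le R_0\mathbb E|A^*|+2\mathbb EF(N^*)$, which proves the theorem for large $n$. For bounded $n$, Step 1 suffices, since $\mathrm{OPT}\le nR_0\mathbb E|A^*|$. ∎

### 5.2 Construction of Hard Instances

From here on we use the original undirected game and fresh notation. Fix a small $\varepsilon>0$ and any revenue vector; hidden constants may depend on both. For a 3SAT formula of large size $m$, put
$$d=\Big\lceil\frac{\log m}{\log\log m}\Big\rceil,\qquad \nu=d^{-6},\qquad \tau=\frac{\log^5d}{d},\qquad \beta=\frac{\log^7d}{d}.$$

We build a system of communities called a *board*, which every valuable path must cross. If the formula is satisfiable, a fraction $\Omega(d^{-\varepsilon})$ of the board can be occupied without obstructing the crossing. Otherwise, any occupied fraction $\beta$ obstructs almost everything. Using the board twice will square this gap.

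We use the following theorem of Samorodnitsky and Trevisan [16]. For every integer $h$, 3SAT has a non-adaptive verifier with logarithmic randomness that reads $\lambda=2h+h^2$ bits. It has at most $4^h$ accepting views per random string, completeness at least $1/2$, and soundness at most $2^{1-h^2}$.

**Lemma 7.** *In randomized polynomial time we can construct a set $\Omega$ of $M$ cells and a samplable distribution of tests. Each test is a pair of nonempty subsets of $\Omega$, called its sides. With probability $1-o(1)$ the following hold.*

*(a) If we draw a test and a uniform cell from each side, any given cell is drawn with probability $O(1/M)$.*

*(b) If the formula is satisfiable, there is a set $\Omega^*$ of $\alpha M$ cells, with $\alpha$ at least a constant times $d^{-\varepsilon}$, such that every test has a side disjoint from $\Omega^*$.*

*(c) If it is unsatisfiable and $w:\Omega\to[0,1]$ has mean at least $\beta$, then with probability $\Omega(1/\log d)$ a test has mean at least $\tau$ on both sides.*

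*Proof.* List all accepting views as partial assignments. We may assume there are at least half as many views as random strings, since otherwise the formula is unsatisfiable. Add the bitwise negation of every view, and call the resulting list $\mathcal P$.

If the formula is satisfiable, some assignment agrees with a fraction $a=4^{-h-1}$ of $\mathcal P$. Otherwise every assignment agrees with a fraction at most $s=2^{2-h^2}$. Choose $h$ so that $a\ge(2s)^\varepsilon$, and let $g=\lceil\ln d/\ln(1/(2s))\rceil$.

The cells are $M$ independent uniform elements of $\mathcal P^g$. A test chooses uniformly a coordinate $j$, a view, and a variable $y$ of that view. Its two sides consist of the cells whose $j$-th view sets $y$ to 0 and to 1, respectively.

Let $\pi_y$ be the fraction of views containing $y$. For a polynomial $M$, Chernoff and union bounds give two properties. Each side for $y$ has at least $\pi_yM/4$ cells. Each of the $2^{|\mathcal P|g}$ product subsets of $\mathcal P^g$ has frequency in $\Omega$ within $d^{-2}$ of its density.

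A test $(j,y)$ has probability at most $\pi_y/g$, and a cell lies in at most $\lambda g$ sides. This gives (a).

For (b), take the cells all of whose views agree with the good assignment. Their frequency is at least $a^g-d^{-2}$, and $a^g\ge(2s/d)^\varepsilon$.

For (c), call $(j,y)$ *bad* if both sides have mean at least $\tau$. Suppose a test is bad with probability less than $s/(\lambda g)$. Then, for every $j$, at most a fraction $s$ of the views contain a variable bad for $j$. Assign every other variable a value whose opposite side has mean below $\tau$.

The views that contain a bad variable or agree with this assignment have density at most $2s$. So the cells having such a view in every coordinate have frequency at most $(2s)^g+d^{-2}\le2/d$. Every other cell lies in a side of mean below $\tau$. The mean of $w$ is therefore at most $2/d+\lambda g\tau<\beta$, a contradiction. ∎

For $1\le i\le2d$, let *level* $i$ consist of $K_i=Md^{6(2d+1-i)}$ *slots*. Put $K=\sum_iK_i$ and $Q=d^9K$. Levels $1,\dots,d$ form the *board*, and the slots of each are labelled evenly by cells. Levels $d+1,\dots,2d$ are the *pacing levels*. The *density* of a set $W$ of board slots is $\frac1d\sum_{i\le d}|W_i|/K_i$, where $W_i$ is its part in level $i$.

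A random *ticket* is generated in three steps:

1. Draw $D=\lceil\log^3d\rceil$ tests.
2. Assign each board level to one of these tests, independently and uniformly.
3. In each level, for each side of its test, mark a uniform slot whose label lies in that side.

Choosing one side of every test gives a *route* of the ticket, with one marked slot per level. A set $W$ *blocks* the ticket if every route meets $W$ in at least two levels.

Draw $Q$ independent tickets. Also draw $2^dQ$ independent *pacing routes*, each with one uniform slot in every pacing level.

**Lemma 8.** *With probability $1-o(1)$ the following hold.*

*(a) Each slot in board level $i$ is marked by $O(Q/K_i)$ tickets.*

*(b) Every set containing at most half of each pacing level is avoided by some pacing route.*

*(c) If the formula is unsatisfiable, every set of density at least $\beta$ blocks all but $2d^{-3}Q$ tickets.*

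*Proof.* Part (a) follows from Lemma 7(a) and a Chernoff bound. Part (b) fails with probability at most $2^K(1-2^{-d})^{2^dQ}=o(1)$.

For (c), fix $W$. Let $w$ give each cell the fraction of its slots that lie in $W$, averaged over the levels. By Lemma 7(c), with probability $1-e^{-\Omega(\log^2d)}$ one of the $D$ tests has mean at least $\tau$ on both sides.

For each of these sides, the number of its marked slots in $W$ is a sum of independent indicators with mean at least $d\tau/D=\Omega(\log^2d)$. It is less than two with probability $e^{-\Omega(\log^2d)}$. So a random ticket is unblocked with probability at most $d^{-3}$. Hoeffding's inequality and a union bound over at most $2^K$ sets $W$ finish the proof. ∎

**Communities.** All users accept, and all budgets are one. Take one *global* copy of the board, whose slots are communities. Each global community contains one *source* user, and a source in level $i$ owns $K_1/K_i$ *units*. There are $U=dK_1$ units, and the sources in a set of density $y$ own $yU$ of them.

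Each unit has its own communities: a *local* copy of the board, a copy of the pacing levels, and one *entry* community per ticket.

**Paths.** A *variant* of a ticket specifies a route of that ticket, a pacing route, and an arbitrary board slot called the *write slot*. For each unit, ticket and variant, attach $d^7$ disjoint paths
$$\text{source}-u_0-u_1-\cdots-u_{3d}-u_{3d+1}.$$
Their users are placed as follows.

- User $u_0$ lies in the entry community of the ticket.
- Users $u_1,\dots,u_d$ follow the route on the local board, except that the write slot replaces the route's slot in its level.
- Users $u_{d+1},\dots,u_{2d}$ follow the pacing route.
- Users $u_{2d+1},\dots,u_{3d}$ follow the route on the global board.

The source edge is certain, and $u_0u_1$ has probability $\nu$. For $i\ge1$, the edge $u_iu_{i+1}$ has probability $\rho_i/\rho_{i-1}$, where $\rho_0=1$ and
$$\rho_i=\begin{cases}dK_i/Q&\text{if $i$ is the write level},\\ K_i/(d^2Q)&\text{for the other }1\le i\le d,\\ K_i/Q&\text{for }d<i\le2d,\\ K_{i-2d}/(d^2UQ)&\text{for }2d<i\le3d.\end{cases}$$
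These ratios are less than one. Put $\rho=\rho_{3d}$ and $\Pi=UQ\rho=K_d/d^2$.

**Prizes.** The user $u_{3d+1}$ is a *hub* with $n_0$ private leaves on certain edges. Here $n_0$ exceeds the number of communities plus the number of non-leaf users defined so far. All hubs and leaves form one further community. Finally, pad all communities to equal size with isolated users.

The network is a forest with $n=\mathrm{poly}(m)$ users, so $\log n=O(d\log d)$. Call an exposed hub a *prize*. With $Y$ prizes, the revenue lies between $R_2n_0Y$ and $R_0n_0(Y+1)$. It therefore suffices to count prizes.

### 5.3 Hardness of Approximation

Assume the conclusions of Lemmas 7 and 8.

**Lemma 9.** *If the formula is satisfiable, some policy wins $\Omega(\alpha^2\Pi)$ prizes in expectation.*

*Proof.* Invite the sources whose slots have labels in $\Omega^*$. They own $\alpha U$ units. For each ticket, fix a route whose labels avoid $\Omega^*$.

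In each of these units, process $\lfloor\alpha Q/4\rfloor$ tickets one at a time. Choose a uniformly random write level, a free local slot in it with label in $\Omega^*$, and a free pacing route. Choose a path of this variant whose edge $u_0u_1$ is live. Invite $u_0,u_1,\dots,u_{3d}$ in order, as long as the user's community is free and her next edge is live. Skip the ticket if one of the choices is unavailable.

Given the past, a ticket occupies a write slot in level $i$ with probability at most $K_i/Q$. The same bound holds for a slot in pacing level $i$. By a Chernoff bound, with probability $1-o(1)$ a given unit never exhausts the $\alpha K_i$ permitted write slots of a level and never fills half of a pacing level. Lemma 8(b) then supplies a free pacing route. A live first edge exists with probability at least $1-e^{-d}$.

A slot on one of the fixed routes is never used by a source or as a write slot. By Lemma 8(a), it is occupied with probability at most
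$$O(Q/K_i)\cdot\frac{K_i}{d^2Q}=O(d^{-2})$$
on a local board. On the global board the bound is the same, since the factors $U$ cancel.

Hence, with probability $1-o(1)$, a given ticket starts a path all of whose communities are free. It then wins with probability $\rho$. ∎

Now fix an arbitrary policy. A path *advances at level $i$* when $u_i$ is invited and three conditions hold:

- The path has advanced at level $i-1$ or, if $i=0$, its source has been invited.
- No later user of the path, including its hub and leaves, has been invited.
- The edge $u_iu_{i+1}$ is live.

An advance at level 0 is a *launch*. Each ticket has at most one launch per unit. A prize is *regular* if its path advances at all levels $0,\dots,3d$.

Just before an advance at level $i$, the edges beyond $u_iu_{i+1}$ are unobserved. Thus

$(*)$ *given the past, an advance at level $i$ leads to an advance at level $j>i$ with probability at most $\rho_j/\rho_i$, and to a regular prize with probability at most $\rho/\rho_i$.*

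A policy could try to avoid obstruction by postponing the write slots of many paths. The next lemma shows that the pacing levels defeat this.

**Lemma 10.** *Fix a unit and condition on the history when its source is invited. At any later stopping time, choose from the history a pool of launched paths of this unit, none of which has advanced at level $d+1$. The pool wins $O(Q\rho\log^2d/d)$ regular prizes in expectation.*

*Proof.* For $d<i\le2d$, let $K_iy_i$ be the expected number of pool paths that advance at level $i$. By $(*)$, the sequence $y_i$ is nonincreasing and $y_{d+1}\le1$. The pool wins at most $y_{2d}Q\rho$ regular prizes in expectation.

For $i\ge d+2$, a pool path *arrives* at its level-$i$ community when it advances at level $i-1$. The arrival is *good* if $u_iu_{i+1}$ is live, which has probability $\nu$ given the past. Level $i$ therefore has $K_iy_{i-1}$ good arrivals in expectation.

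Take $\lceil\log_2d\rceil$ consecutive blocks of $\ell=\lfloor(d-1)/\lceil\log_2d\rceil\rfloor$ levels each, starting at level $d+2$. Put $J=\lceil6\ln d/(\nu\ell)\rceil$, and call the first $J$ arrivals at a community *early*. For a block ending at level $j$, split the paths counted in $y_j$ into three classes.

*Class 1: at some level of the block, the path is not the first good arrival at its community.* A community permits only one advance, so that first good arrival never advances. At level $i$ this happens at most $K_i(y_{i-1}-y_i)$ times in expectation. By $(*)$, the class contributes at most $y_{j-\ell}-y_j$ to $y_j$.

*Class 2: the path is early in at least $\ell/2$ levels of the block.* Level $i$ has at most $JK_i$ early arrivals. Each leads to an advance at level $j$ with probability at most $\nu K_j/K_i$. The class contributes at most $2\nu J$.

*Class 3: all other paths.* Condition on the history when the pool is chosen, and on all edges of one pool path $P$. Consider the arrivals of other paths at the communities of $P$ in this block, before $P$ arrives there. Each is still good with probability $\nu$ given the past. If $P$ is in Class 3, there are at least $J\ell/2$ such arrivals and none is good. This has probability at most $(1-\nu)^{J\ell/2}\le d^{-3}$. In expectation, at most $Q\rho_j=K_j$ launched paths are live through $u_ju_{j+1}$. The class contributes at most $d^{-3}$.

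Adding the three bounds gives
$$y_j\le\tfrac12\big(y_{j-\ell}+2\nu J+d^{-3}\big).$$
Iterating over the blocks yields $y_{2d}\le1/d+2\nu J+d^{-3}=O(\log^2d/d)$. ∎

**Lemma 11.** *If the formula is unsatisfiable, every policy wins $O(\beta^2\Pi)$ prizes in expectation.*

*Proof.* We bound the irregular prizes, then the regular prizes of one unit, and then the number of useful units.

*Irregular prizes.* At most one prize comes from a path whose hub or leaf is invited. For any other prize, trace back from $u_{3d}$ for as long as each user was exposed by her predecessor before being invited. If the prize is irregular, this ends at a blind invitation of some $u_j$, sent while all later users of the path were unexposed.

Such an invitation wins with probability at most $\rho/\rho_{j-1}$, or $\nu\rho$ if $j=0$. Multiplying by the number of communities available to position $j$ gives the following bounds.

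| Position | Communities | Expected prizes, at most |
|---|---|---|
| $j=0$ | $UQ$ | $\nu\Pi$ |
| $j=1$ | $UK_1$ | $(K_1/Q)\Pi$ |
| $2\le j\le2d$ | $UK_j$ | $d^2\nu\Pi$ |
| $j=2d+1$ | $K_1$ | $\Pi/(dK_{2d})$ |
| $2d+2\le j\le3d$ | $K_{j-2d}$ | $d^2\nu\Pi$ |

The total is $O(d^{-3}\Pi)$.

*One unit.* Condition on the history when the unit's source is invited. Say that a path *writes* when it advances at its write level. Stop when the written local slots first reach density $\beta$, or at the end of the run. Their density is then at most $2\beta$. The unit's paths fall into three groups.

- *Paths that have already written.* A write in level $i$ wins with probability at most $Q\rho/(dK_i)$. These paths win at most $2\beta Q\rho$ regular prizes in expectation.
- *Paths launched later.* A path of a blocked ticket needs an occupied local community, because it departs from its route in only one level. By Lemma 8(c), these paths win at most $2d^{-3}Q\rho$.
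- *Paths already launched that have not written.* They form a pool, and by Lemma 10 they win $O(\beta Q\rho)$.

Each unit thus wins $O(\beta Q\rho)$ regular prizes in expectation.

*All units.* Consider the sources invited while the global slots occupied by sources have density below $\beta$. They own at most $2\beta U$ units, which together win $O(\beta^2\Pi)$ regular prizes in expectation.

For any later source, Lemma 8(c) shows that all but $2d^{-3}Q$ tickets are already blocked on the global board. The units of these sources win at most $2d^{-3}\Pi$ regular prizes in expectation. Since $\beta^2\Pi\ge1$ and $\beta^2\ge d^{-3}$, the lemma follows. ∎

**Theorem 2.** *Fix $\varepsilon>0$ and a revenue vector. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time policy approximates two-hop RMCB within $(\log n)^{2-\varepsilon}$. This holds even on forests in which every user accepts and all communities have equal size and budget one.*

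*Proof.* We may assume $\varepsilon$ is small. Apply the construction with $\varepsilon/3$ in place of $\varepsilon$, and suppose such a policy exists. Recall that $\log n=O(d\log d)$.

If the formula is satisfiable, Lemma 9 shows that the policy's expected number of prizes is at least
$$\frac{\Omega(d^{-2\varepsilon/3}\Pi)}{(\log n)^{2-\varepsilon}}-1\ge d^{-2+\varepsilon/4}\Pi$$
for large $m$. If it is unsatisfiable, Lemma 11 bounds this number by $O(d^{-2}\log^{14}d)\,\Pi$.

The number of prizes lies in $[0,n]$, so polynomially many simulations of the policy estimate its mean within one. This distinguishes the two cases with bounded error, and places 3SAT in BPP. ∎

## 6 Conclusion

Under $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best polynomial-time ratio for two-hop RMCB is $\log^2n$, up to an arbitrarily small loss in the exponent. The two logarithms have the same sources in the algorithm and in the lower bound. Initial invitations obstruct later chains of invitations, and chains that grow from one initial invitation obstruct each other. The hard instances have budgets proportional to community size, which is the allocation used in the experiments of [5].

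Our results are theoretical and concern $k=2$. We have not optimized the running time, whose polynomial has a large degree. The lower-order factors in the threshold remain open.
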